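\documentclass[onecolumn,11pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}[section]
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newenvironment{pf}{\par\noindent{\sc proof.}\ }{\hfill$\square$\par\bigskip}

\title{Optimal perturbation bounds for eigenvalues of block Hermitian matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let a Hermitian matrix be partitioned into $m\times m$ blocks. Suppose we know upper bounds on the norms of the off-diagonal blocks, and lower bounds on the distances from an eigenvalue to the spectra of the diagonal blocks. We determine the largest change of the eigenvalue under a given Hermitian perturbation, over all matrices and eigenvalues consistent with these data. If only the block norms of the perturbation are known, the worst case is the value of a convex problem in $m$ variables. No smallness, definiteness or diagonal dominance is assumed. For two blocks we obtain a closed form that is attained for all values of the data. It contains the bound of Li and Li, and it is strictly smaller than Nakatsukasa's bound whenever the latter applies, unless only the $(1,1)$ block is perturbed. We also give explicit bounds for block tridiagonal matrices.
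\end{abstract}

\section{Introduction}
Weyl's theorem limits the change in an eigenvalue of a Hermitian matrix $A$ under a Hermitian perturbation $E$ to $\|E\|_2$ \cite[Ch.~IV]{SS}. The actual change can be far smaller when $E$ acts mainly on blocks whose spectra are far from the eigenvalue. The aim of this paper is to determine exactly how much can be concluded from block norms and spectral gaps.

The question has been studied most for
\begin{equation}\label{two}
A=\begin{bmatrix}A_{11}&A_{21}^H\\A_{21}&A_{22}\end{bmatrix},\qquad
E=\begin{bmatrix}E_{11}&E_{21}^H\\E_{21}&E_{22}\end{bmatrix}.
\end{equation}
Let $\lambda_i$ and $\widehat\lambda_i$ be the $i$th smallest eigenvalues of $A$ and $A+E$, and put
\begin{equation}\label{data}
g=\dist(\lambda_i,\lambda(A_{22})),\quad a=\|A_{21}\|_2,\quad
\alpha=\|E_{11}\|_2,\quad\beta=\|E_{21}\|_2,\quad\gamma=\|E_{22}\|_2 .
\end{equation}
For $a=\alpha=\gamma=0$ and $g>0$, Li and Li \cite{LL} sharpened the quadratic residual bound $\beta^2/g$ \cite{Mat} to
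\begin{equation}\label{lili}
|\widehat\lambda_i-\lambda_i|\le\frac{2\beta^2}{g+\sqrt{g^2+4\beta^2}},
\end{equation}
which is attained. This result has been extended to block diagonal definite pencils \cite{LNTX} and, with the global gap, to unitarily invariant norms \cite{ZL}. When no block is assumed to vanish, the best bound we know in terms of \eqref{data} and $\|E\|_2$ is that of Nakatsukasa \cite[Thm.~1]{N10}, \cite[Thm.~3.2]{N12}:
\begin{equation}\label{naka}
|\widehat\lambda_i-\lambda_i|\le\alpha+2\beta\tau_i+\gamma\tau_i^2
\qquad\text{if}\quad\tau_i=\frac{a+\beta}{g-2\|E\|_2}>0 .
\end{equation}
Its proof bounds the components of an eigenvector of $A+tE$ and integrates the derivative of the eigenvalue. The same method gives bounds for block tridiagonal matrices \cite{N12}, singular values \cite{LAN} and Ritz values \cite{HN}, each under a separation condition. Perturbations of commutator form are treated in \cite{HrN}.

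We replace \eqref{naka} by the exact worst case, and we do so for any number of blocks. Collect the gaps and the off-diagonal block norms of $A$ in an $m\times m$ comparison matrix $M$, and the block norms of $E$ in a matrix $N$. We prove that
\begin{equation}\label{intro}
|\widehat\lambda_i-\lambda_i|\le
\min_{D\ \mathrm{diagonal},\ 0\preceq D\preceq I}\lambda_{\max}(N-M+DMD),
\end{equation}
and that equality occurs for every $M$ and $N$ that can arise. This follows from a finer result, Theorem~\ref{main}, which gives the worst case over $A$ and $i$ for each individual $E$. Optimality always refers to these data. Further information on $A$, or on the index $i$, may allow smaller bounds.

Comparison matrices are familiar from the block Gerschgorin theorem \cite{FV}, and the multiplication by weights in \eqref{intro} is the device behind Agmon's decay estimates \cite{Ag}. The difficulty is that, for an interior eigenvalue, the blocks $A_{jj}-\lambda_iI$ may be indefinite. We handle this with a nonlinear weighting. The Borsuk--Ulam theorem then takes the place of the dimension count in the max-min principle, as it does in nonlinear eigenvalue theory \cite{Rab}.

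Section~\ref{prelim} sets up the problem and proves the necessary lemmas. Section~\ref{general} contains the main theorems. Section~\ref{twoblock} solves the 2-by-2 block case in closed form and compares the result with \eqref{lili} and \eqref{naka}. Section~\ref{tri} treats block tridiagonal matrices. The extremal matrices are constructed in the appendix.

Notations: $\lambda(X)$ is the spectrum of a Hermitian matrix $X$, and $\lambda_{\max}(X)$ is its largest eigenvalue. We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and trace norms, and $\preceq$ for the semidefinite order. Inequalities, absolute values, minima and maxima of real vectors are entrywise. Finally, $\Sigma=\{v\in\mathbb R^m:v\ge0,\ \|v\|_2=1\}$.

\section{Preliminaries}\label{prelim}
Let $A=(A_{jk})$ and $E=(E_{jk})$ be $n\times n$ Hermitian matrices, partitioned in the same way into $m\times m$ blocks with square diagonal blocks. For a conformally partitioned $x\in\mathbb C^n$ put
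\[
[x]=(\|x_1\|_2,\dots,\|x_m\|_2)^T .
\]
Throughout, $M$ is a real symmetric $m\times m$ matrix with
\[
M_{jj}=g_j\ge0,\qquad M_{jk}=-a_{jk}\le0\quad(j\ne k).
\]
We call $M$ a \emph{comparison matrix for $(A,\lambda)$} if
\begin{equation}\label{comp}
\dist(\lambda,\lambda(A_{jj}))\ge g_j,\qquad\|A_{jk}\|_2\le a_{jk}\quad(j\ne k).
\end{equation}
The choice $g_j=0$ assumes nothing about $A_{jj}$. If \eqref{comp} holds and $Ax=\lambda x$ with $x\neq0$, the $j$th block row gives $g_j\|x_j\|_2\le\sum_{k\ne j}a_{jk}\|x_k\|_2$, that is,
\begin{equation}\label{sub}
M[x]\le0 .
\end{equation}
So a comparison matrix at an eigenvalue is never positive definite.

For $v\ge0$ define
\begin{equation}\label{psi}
\psi(v)=v^TMv-\min_{0\le z\le v}z^TMz=\max_{t\in[0,1]^m}v^T(M-DMD)v,\qquad D=\diag(t).
\end{equation}
This function is continuous and nonnegative, and it measures how far $v$ is from satisfying \eqref{sub}. Indeed, the identity
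\[
v^T(M-DMD)v=\sum_j(1-t_j^2)v_j(Mv)_j-\frac12\sum_{j\ne k}a_{jk}v_jv_k(t_j-t_k)^2
\]
shows that $\psi(v)=0$ if and only if $Mv\le0$.

We begin with a scalar inequality. Let $\mathcal C=\{w\in\mathbb C:\re w\ge0,\ |\cosh w|\ge1\}$. For $w\in\mathcal C$ define $\ell(w)\ge0$ by $\cosh\ell(w)=|\cosh w|$.

\begin{lem}\label{scalar}
If $w_1,w_2\in\mathcal C$, then $|\cosh(w_1-w_2)|\le\cosh(\ell(w_1)-\ell(w_2))$.
\end{lem}
\begin{pf}
We first show that
\begin{equation}\label{rev}
|\cosh(w_1+w_2)|\ge\cosh(\ell(w_1)+\ell(w_2))\qquad(w_1,w_2\in\mathcal C).
\end{equation}
Put $\omega_j=\tanh w_j$ and $t_j=\tanh\ell(w_j)$. Then
\[
\re\omega_j=\frac{\sinh(2\re w_j)}{2|\cosh w_j|^2}\ge0,\qquad
|1-\omega_j^2|=|\cosh w_j|^{-2}=1-t_j^2 .
\]
The second relation gives $\re(\omega_j^2)\ge t_j^2$, so $\re\omega_j\ge\sqrt{t_j^2+(\im\omega_j)^2}$. By the Cauchy--Schwarz inequality, $\re\omega_1\re\omega_2\ge t_1t_2+\im\omega_1\im\omega_2$, that is, $\re(\omega_1\omega_2)\ge t_1t_2$. Hence
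\[
|\cosh(w_1+w_2)|=|\cosh w_1|\,|\cosh w_2|\,|1+\omega_1\omega_2|
\ge\cosh\ell(w_1)\cosh\ell(w_2)\,(1+t_1t_2),
\]
which is \eqref{rev}.

To prove the lemma, assume by symmetry that $w_0=w_1-w_2$ has $\re w_0\ge0$. If $|\cosh w_0|<1$ there is nothing to prove. Otherwise $w_0\in\mathcal C$, and \eqref{rev} for the pair $w_0,w_2$ gives $\ell(w_0)\le\ell(w_1)-\ell(w_2)$.
\end{pf}

The next lemma is the central step. If all $A_{jj}$ are negative semidefinite, the map it provides is simply $y_j=t_jx_j$.

\begin{lem}\label{map}
Let $M$ be a comparison matrix for $(A,0)$. There is a continuous map $y:\mathbb C^n\times(0,1)^m\to\mathbb C^n$ with $y(-x,t)=-y(x,t)$ such that, for $y=y(x,t)$ and $D=\diag(t)$,
\begin{equation}\label{gain}
y^HAy-x^HAx\ge[x]^T(M-DMD)[x].
\end{equation}
\end{lem}
\begin{pf}
Put $v=[x]$. Write $x_j=x_j^-+x_j^+$, where $x_j^-$ and $x_j^+$ lie in the invariant subspaces of $A_{jj}$ for the nonpositive and the positive eigenvalues respectively. If $x_j=0$, set $y_j=0$. Otherwise set
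\[
y_j=\kappa_jx_j^-+\kappa_j^{-1}x_j^+,
\]
where $\kappa_j>0$ solves
\begin{equation}\label{kappa}
(1-\kappa_j^2)\|x_j^-\|_2^2+(\kappa_j^{-2}-1)\|x_j^+\|_2^2=(1-t_j^2)v_j^2 .
\end{equation}
The left side is strictly decreasing in $\kappa_j$. It vanishes at $\kappa_j=1$, and it is at least the right side at $\kappa_j=t_j$. So there is a unique solution, it lies in $[t_j,1)$, and it depends continuously on $(x_j,t_j)$ for $x_j\ne0$. Since $\|y_j\|_2\le v_j/t_j$, the map $y$ is also continuous where $x_j=0$. It is clearly odd in $x$.

For a diagonal block, \eqref{comp} and \eqref{kappa} give
\begin{equation}\label{dg}
\begin{split}
y_j^HA_{jj}y_j-x_j^HA_{jj}x_j
&=(\kappa_j^2-1)(x_j^-)^HA_{jj}x_j^-+(\kappa_j^{-2}-1)(x_j^+)^HA_{jj}x_j^+\\
&\ge g_j(1-t_j^2)v_j^2 .
\end{split}
\end{equation}
For the off-diagonal blocks we claim that
\begin{equation}\label{trace}
\|x_jx_k^H-y_jy_k^H\|_*\le(1-t_jt_k)v_jv_k .
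\end{equation}
We may assume that $x_j,x_k\ne0$. Write $\kappa_j=\tanh\xi_j$ with $\xi_j>0$, and put $\rho_j=v_j\sqrt{1-t_j^2}$. Then \eqref{kappa} reads
\[
\frac{\|x_j^-\|_2^2}{\cosh^2\xi_j}+\frac{\|x_j^+\|_2^2}{\sinh^2\xi_j}=\rho_j^2 .
\]
Hence there is $\chi_j\in[0,\pi/2]$ such that, with $c_j=\cos\chi_j$ and $s_j=\sin\chi_j$,
\[
x_j=\rho_jU_j\begin{bmatrix}c_j\cosh\xi_j\\s_j\sinh\xi_j\end{bmatrix},\qquad
y_j=\rho_jU_j\begin{bmatrix}c_j\sinh\xi_j\\s_j\cosh\xi_j\end{bmatrix}.
\]
Here the columns of $U_j$ are the normalizations of $x_j^-$ and $x_j^+$, with a zero column for a zero vector, so $\|U_j\|_2\le1$. With $w_j=\xi_j+\mathrm i\chi_j$ we have $v_j=\rho_j|\cosh w_j|$. Thus $w_j\in\mathcal C$, and
\begin{equation}\label{ell}
\rho_j\cosh\ell(w_j)=v_j,\qquad\tanh\ell(w_j)=t_j .
\end{equation}
The same notation is used for the index $k$. With $\xi=\xi_j-\xi_k$, the addition formulas give
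\[
x_jx_k^H-y_jy_k^H=\rho_j\rho_kU_jGU_k^H,\qquad
G=\begin{bmatrix}c_jc_k\cosh\xi&-c_js_k\sinh\xi\\s_jc_k\sinh\xi&-s_js_k\cosh\xi\end{bmatrix}.
\]
Since $G$ is $2\times2$ and $|\det G|=c_jc_ks_js_k(\cosh^2\xi-\sinh^2\xi)$,
\begin{align*}
\|G\|_*^2=\|G\|_F^2+2|\det G|
&=(c_jc_k+s_js_k)^2\cosh^2\xi+(s_jc_k-c_js_k)^2\sinh^2\xi\\
&=|\cosh(w_j-w_k)|^2 .
\end{align*}
Lemma~\ref{scalar} and \eqref{ell} now yield
\[
\|x_jx_k^H-y_jy_k^H\|_*\le\rho_j\rho_k\cosh(\ell(w_j)-\ell(w_k))=v_jv_k(1-t_jt_k),
\]
which is \eqref{trace}. By the duality of the spectral and trace norms, for $j\ne k$,
\[
|y_j^HA_{jk}y_k-x_j^HA_{jk}x_k|
=\bigl|\operatorname{tr}\bigl(A_{jk}(y_ky_j^H-x_kx_j^H)\bigr)\bigr|
\le a_{jk}(1-t_jt_k)v_jv_k .
\]
Summing over all blocks and using \eqref{dg}, we obtain \eqref{gain}.
\end{pf}

We use the Borsuk--Ulam theorem in the following form: a continuous odd map from the unit sphere of $\mathbb R^{d}$ to $\mathbb R^{d'}$ with $d'<d$ has a zero \cite[Thm.~2.1.1]{Matou}.

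\begin{lem}\label{bu}
Let $f$ be a continuous odd map from the unit sphere of $\mathbb C^n$ to $\mathbb C^n$. For each $i$ there is a unit vector $x$ with
\[
x^H(A+E)x\ge\widehat\lambda_i\qquad\text{and}\qquad f(x)^H(A-\lambda_iI)f(x)\le0 .
\]
\end{lem}
\begin{pf}
Choose orthonormal eigenbases of $A+E$ and of $A$. Let $\mathcal U$ be spanned by the basis vectors for $\widehat\lambda_i,\dots,\widehat\lambda_n$, and let $P$ be the orthogonal projector onto the span of those for $\lambda_{i+1},\dots,\lambda_n$. The space $\mathcal U$ has real dimension $2(n-i+1)$, and the range of $P$ has real dimension $2(n-i)$. So $Pf(x)=0$ for some unit vector $x\in\mathcal U$, and this $x$ satisfies both inequalities.
\end{pf}

The last lemma supplies the cases of equality. Its proof is in the appendix.

\begin{lem}\label{ext}
Suppose that $M$ is not positive definite, and let $v\in\Sigma$. There is a real symmetric $m\times m$ matrix $B$ with
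\[
\lambda_{\max}(B)=0,\qquad B_{jj}\le-g_j,\qquad0\le B_{jk}\le a_{jk}\ \ (j\ne k),\qquad v^TBv=-\psi(v).
\]
\end{lem}

\section{General block case}\label{general}
For a Hermitian $E$ define
\[
\Delta(E)=\max_{\|x\|_2=1}\bigl\{x^HEx-\psi([x])\bigr\}.
\]
Our main result identifies $\Delta(E)$ as the largest possible increase of an eigenvalue.

\begin{thm}\label{main}
\begin{enumerate}
\item[\rm(a)] If $M$ is a comparison matrix for $(A,\lambda_i)$, then
\begin{equation}\label{mainbd}
-\Delta(-E)\le\widehat\lambda_i-\lambda_i\le\Delta(E).
\end{equation}
\item[\rm(b)] Fix the block sizes, the matrix $E$, and any $M$ that is not positive definite. Each inequality in \eqref{mainbd} is an equality for some $A$ and $i$ such that $M$ is a comparison matrix for $(A,\lambda_i)$.
\end{enumerate}
\end{thm}
\begin{pf}
Replacing $(A,E,i)$ by $(-A,-E,n+1-i)$ preserves \eqref{comp} and exchanges the two inequalities. So we consider only the upper one.

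(a) After a shift we may assume that $\lambda_i=0$. We first choose nearly optimal weights in \eqref{psi} that depend continuously on $v$. The function
\[
h(v,q)=\sum_jg_jv_j^2q_j-\sum_{j\ne k}a_{jk}v_jv_k\sqrt{q_jq_k}
\]
is uniformly continuous on $\Sigma\times[0,1]^m$ and convex in $q$, and $\psi(v)=v^TMv-\min_qh(v,q)$. Given $\varepsilon>0$, take $\eta\in(0,1/2)$ so small that restricting $q$ to $[\eta,1-\eta]^m$ raises this minimum by at most $\varepsilon$ for every $v\in\Sigma$. Let $q(v)$ minimize the strictly convex function $h(v,q)+\varepsilon\|q\|_2^2/m$ over $[\eta,1-\eta]^m$. The minimizer is unique and the cube is compact, so $q(v)$ is continuous. With $t_j(v)=\sqrt{q_j(v)}$ and $D(v)=\diag(t(v))$ we have
\[
v^T\bigl(M-D(v)MD(v)\bigr)v\ge\psi(v)-2\varepsilon\qquad(v\in\Sigma).
\]

Let $y$ be the map of Lemma~\ref{map}. Then $f(x)=y(x,t([x]))$ is continuous and odd on the unit sphere. For the vector $x$ given by Lemma~\ref{bu},
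\[
0\ge f(x)^HAf(x)\ge x^HAx+\psi([x])-2\varepsilon .
\]
Therefore
\[
\widehat\lambda_i\le x^HAx+x^HEx\le x^HEx-\psi([x])+2\varepsilon\le\Delta(E)+2\varepsilon,
\]
and we let $\varepsilon\to0$.

(b) Let $x$ attain $\Delta(E)$, put $v=[x]$, and take $B$ from Lemma~\ref{ext}. Write $x_j=v_ju_j$ with unit vectors $u_j$. The $n\times m$ matrix $Q=\diag(u_1,\dots,u_m)$ has orthonormal columns, and $x=Qv$. Put
\[
A=QBQ^H-\diag\bigl(g_1(I-u_1u_1^H),\dots,g_m(I-u_mu_m^H)\bigr).
\]
Then $\lambda_n=\lambda_{\max}(A)=0$, $A_{jj}\preceq-g_jI$, and $\|A_{jk}\|_2=B_{jk}\le a_{jk}$ for $j\neq k$. So $M$ is a comparison matrix for $(A,\lambda_n)$. Moreover,
\[
\widehat\lambda_n\ge x^H(A+E)x=-\psi(v)+x^HEx=\Delta(E),
\]
and by (a) equality holds.
\end{pf}

Often only the block norms of $E$ are available. Let $N$ be a symmetric nonnegative $m\times m$ matrix, and define
\[
\delta(M,N)=\max_{v\in\Sigma}\bigl\{v^TNv-\psi(v)\bigr\}.
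\]

\begin{thm}\label{norms}
If $M$ is a comparison matrix for $(A,\lambda_i)$ and $\|E_{jk}\|_2\le N_{jk}$ for all $j,k$, then
\begin{equation}\label{normbd}
|\widehat\lambda_i-\lambda_i|\le\delta(M,N)=\min_{D=\diag(t),\ t\in[0,1]^m}\lambda_{\max}(N-M+DMD).
\end{equation}
For every $N$ and every $M$ that is not positive definite, the bound is attained by real $m\times m$ matrices. It is also attained by real matrices with $3\times3$ blocks for which all the inequalities in \eqref{comp} and $\|E_{jk}\|_2\le N_{jk}$ are equalities.
\end{thm}
\begin{pf}
Since $|x^HEx|\le[x]^TN[x]$, we have $\Delta(\pm E)\le\delta(M,N)$, and the bound follows from Theorem~\ref{main}.

For the second expression, put $p_j=v_j^2$ and $q_j=t_j^2$, so that $p$ ranges over a simplex and $q$ over a cube. In these variables $v^T(N-M+DMD)v$ equals
\[
\phi(p,q)=\sum_j(N_{jj}-g_j+g_jq_j)p_j+\sum_{j\ne k}\bigl(N_{jk}+a_{jk}(1-\sqrt{q_jq_k})\bigr)\sqrt{p_jp_k}.
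\]
This function is continuous, concave in $p$ and convex in $q$. By the minimax theorem \cite{Sion}, $\max_p\min_q\phi=\min_q\max_p\phi$. The left side is $\delta(M,N)$ by \eqref{psi}. On the right, $\max_p\phi=\lambda_{\max}(N-M+DMD)$, because this matrix has nonnegative off-diagonal entries.

To attain the bound, let $v$ attain $\delta(M,N)$, and take $A=B$ from Lemma~\ref{ext} and $E=N$. Then $\lambda_m=0$ and $\widehat\lambda_m\ge v^T(B+N)v=\delta(M,N)$. For the last assertion take
\[
A=B\oplus\bigl(-\diag(g_1,\dots,g_m)\bigr)\oplus\bigl(-M-\|M\|_2I\bigr),\qquad E=N\oplus0\oplus0,
\]
and let the $j$th block consist of the $j$th coordinates of the three summands. The added summands are negative semidefinite, so the largest eigenvalues are unchanged. All gaps and block norms now have the prescribed values.
\end{pf}

We make three remarks on these theorems.
\begin{itemize}
\item Since $\psi\ge0$, we have $\Delta(E)\le\lambda_{\max}(E)$. So Theorem~\ref{main} is never weaker than Weyl's theorem. By part (b), no bound that holds for all $(A,i)$ satisfying \eqref{comp} can be smaller, even if it uses every entry of $E$.
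\item Each admissible $D$ in \eqref{normbd} gives a valid bound, so the minimum need not be found exactly. The proof shows that the objective is convex in $(t_1^2,\dots,t_m^2)$.
\item The eigenvalue may be multiple, and $E$ may be large enough to close the gaps.
\end{itemize}

When part of $M-N$ is positive definite, there is a simpler bound that needs no optimization.

\begin{cor}\label{schur}
In Theorem~\ref{norms}, suppose that the leading $r\times r$ submatrix of $M-N$ is positive definite, where $1\le r<m$. Then so is that of $M$. If $S$ and $\widehat S$ are the Schur complements of these submatrices in $M$ and in $M-N$ respectively, then
\[
|\widehat\lambda_i-\lambda_i|\le\delta(M,N)\le\|S-\widehat S\|_2 .
\]
\end{cor}
\begin{pf}
For real $w$ we have $w^TMw\ge|w|^TM|w|\ge|w|^T(M-N)|w|$, which proves the first assertion. Let $v\in\Sigma$, and let $u$ consist of its last $m-r$ entries. Among the real vectors whose last $m-r$ entries form $u$, let $w$ be the unique minimizer of $w^TMw$. Then $w^TMw=u^TSu$, and $w\ge0$ because $|w|$ is also a minimizer.

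Put $z=\min(v,w)$ and $y=\max(v,w)$. We have $z_jz_k+y_jy_k\ge v_jv_k+w_jw_k$, with equality for $j=k$. Hence $z^TMz+y^TMy\le v^TMv+w^TMw$, and
\[
\psi(v)\ge v^TMv-z^TMz\ge y^TMy-u^TSu .
\]
Also $v^TNv\le y^TNy$, and the last $m-r$ entries of $y$ form $u$. Therefore
\[
v^TNv-\psi(v)\le u^TSu-y^T(M-N)y\le u^T(S-\widehat S)u\le\|S-\widehat S\|_2 .
\]
\end{pf}

\section{2-by-2 block case}\label{twoblock}
We return to \eqref{two} and the quantities in \eqref{data}.

\begin{thm}\label{closed}
Suppose that $g>0$, and put $\Gamma=\beta(g^2-a^2)+(\gamma-\alpha)ag$. Then $|\widehat\lambda_i-\lambda_i|\le\delta$, where
\begin{equation}\label{closedbd}
\delta=\begin{cases}
\lambda_{\max}\begin{bmatrix}\alpha-a^2/g&a+\beta\\a+\beta&\gamma-g\end{bmatrix}&\text{if }\Gamma\ge0,\\[4mm]
\lambda_{\max}\begin{bmatrix}\alpha&\beta\\\beta&\gamma\end{bmatrix}&\text{if }\Gamma<0 .
\end{cases}
\end{equation}
For all $g>0$ and $a,\alpha,\beta,\gamma\ge0$, equality holds for some $A$, $E$ and $i$ with exactly these values in \eqref{data}.
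\end{thm}
\begin{pf}
By Theorem~\ref{norms} it suffices to show that $\delta=\delta(M,N)$ for
\[
M=\begin{bmatrix}0&-a\\-a&g\end{bmatrix},\qquad N=\begin{bmatrix}\alpha&\beta\\\beta&\gamma\end{bmatrix}.
\]
The minimum of $z^TMz=gz_2^2-2az_1z_2$ over $0\le z\le v$ is attained at $z_1=v_1$, $z_2=\min(v_2,av_1/g)$. Thus
\[
\psi(v)=\frac1g\max(gv_2-av_1,0)^2 .
\]
Write $v=(\cos\theta,\sin\theta)^T$ with $\theta\in[0,\pi/2]$, and let $\theta_0=\arctan(a/g)$. Put
\[
F_0(\theta)=v^TNv,\qquad F_1(\theta)=v^TNv-(gv_2-av_1)^2/g .
\]
These are the Rayleigh quotients of the second and the first matrix in \eqref{closedbd} respectively. The function to be maximized equals $F_0$ on $[0,\theta_0]$ and $F_1$ on $[\theta_0,\pi/2]$. If $a=0$, then $\theta_0=0$ and $\Gamma\ge0$, and the claim follows.

Let $a>0$, so that $0<\theta_0<\pi/2$. Both matrices have nonnegative off-diagonal entries. So each of $F_0,F_1$ has the form $c+R\cos2(\theta-\theta_*)$ with $R\ge0$ and $\theta_*\in[0,\pi/2]$, and its value at $\theta_*$ is the largest eigenvalue. If $R>0$, its derivative at $\theta_0$ has the sign of $\theta_*-\theta_0$. Direct calculation gives
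\[
F_0(\theta_0)=F_1(\theta_0),\qquad F_0'(\theta_0)=F_1'(\theta_0)=\frac{2\Gamma}{a^2+g^2}.
\]
If $\Gamma\ge0$, then $F_0$ is nondecreasing on $[0,\theta_0]$, and $F_1$ attains its maximum in $[\theta_0,\pi/2]$. If $\Gamma<0$, then $F_0$ attains its maximum in $[0,\theta_0]$, and $F_1\le F_0$ everywhere. This proves \eqref{closedbd}.
\end{pf}

\begin{cor}\label{compare}
If $g>\gamma$, then
\begin{equation}\label{simple}
|\widehat\lambda_i-\lambda_i|\le\delta\le\alpha+\frac{2a\beta+\beta^2}{g-\gamma}+\frac{\gamma a^2}{g(g-\gamma)} .
\end{equation}
Whenever \eqref{naka} applies, so does \eqref{simple}, and its right side is strictly smaller than that of \eqref{naka} unless $\beta=\gamma=0$. In that case both equal $\alpha$.
\end{cor}
\begin{pf}
Apply Corollary~\ref{schur} with the two blocks interchanged. We have $S=-a^2/g$ and $\widehat S=-\alpha-(a+\beta)^2/(g-\gamma)$, and $S-\widehat S$ is the right side of \eqref{simple}.

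If $\tau_i>0$, then $a+\beta>0$ and $g>2\|E\|_2\ge\gamma$, so $\tau_i\ge(a+\beta)/(g-\gamma)$. Hence the second term in \eqref{simple} is at most $2\beta\tau_i$, strictly so if $\beta>0$. The third is at most $\gamma\tau_i^2$, strictly so if $\gamma>0$.
\end{pf}

We add some comments on Theorem~\ref{closed}.
\begin{itemize}
\item For $a=\alpha=\gamma=0$, formula \eqref{closedbd} is exactly the Li--Li bound \eqref{lili}.
\item The gain over \eqref{naka} can be large. For $g=1$, $a=0.1$, $\alpha=\beta=0$ and $\gamma=0.4$, Weyl's theorem gives $0.4$ and \eqref{naka} gives $0.1$, while $\delta\approx0.0065$. For $\gamma=0.5$ the bound \eqref{naka} no longer applies, and $\delta\approx0.0096$.
\item Singular values are covered by the Jordan--Wielandt argument of \cite{LL,LAN}. Let $H$ and $F$ be 2-by-2 block matrices, not necessarily square. After a permutation, $\left[\begin{smallmatrix}0&H\\H^H&0\end{smallmatrix}\right]$ has the diagonal blocks $\left[\begin{smallmatrix}0&H_{jj}\\H_{jj}^H&0\end{smallmatrix}\right]$. Hence the $i$th singular values satisfy $|\sigma_i(H+F)-\sigma_i(H)|\le\delta$, with
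\[
a=\max(\|H_{12}\|_2,\|H_{21}\|_2),\quad\beta=\max(\|F_{12}\|_2,\|F_{21}\|_2),\quad\alpha=\|F_{11}\|_2,\quad\gamma=\|F_{22}\|_2 .
\]
Here $g$, assumed positive, is the distance from $\sigma_i(H)$ to the singular values of $H_{22}$, with $0$ added to them if $H_{22}$ is not square. For square $H_{22}$, Corollary~\ref{compare} shows that this sharpens \cite[Thm.~4.1]{LAN}.
\end{itemize}

\section{Tridiagonal case}\label{tri}
Now let $A$ and $E$ be block tridiagonal. We take $M$ and $N$ in Theorem~\ref{norms} to be tridiagonal, and write $b_j=a_{j,j+1}$. The extremal matrices in that theorem inherit the zero pattern of $M$ and $N$, so \eqref{normbd} remains optimal within this class. We derive two explicit forms of the bound.

\subsection{A product bound}
The pivots of $M$ and $M-N$ are given by $d_1=g_1$, $\widehat d_1=g_1-N_{11}$ and
\[
d_{j+1}=g_{j+1}-\frac{b_j^2}{d_j},\qquad
\widehat d_{j+1}=g_{j+1}-N_{j+1,j+1}-\frac{(b_j+N_{j,j+1})^2}{\widehat d_j}.
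\]

\begin{prop}\label{product}
Suppose that $N$ vanishes outside its leading $s\times s$ submatrix, and that $\widehat d_1,\dots,\widehat d_r>0$ for some $r$ with $s\le r<m$. Then
\begin{equation}\label{prodbd}
|\widehat\lambda_i-\lambda_i|\le(d_s-\widehat d_s)\prod_{j=s}^r\frac{b_j^2}{d_j\widehat d_j}.
\end{equation}
\end{prop}
\begin{pf}
By induction, $d_j\ge\widehat d_j>0$ for $j\le r$. Corollary~\ref{schur} applies, and the only possibly nonzero entry of $S-\widehat S$ is $d_{r+1}-\widehat d_{r+1}$. For $s\le j\le r$ the recurrences give $d_{j+1}-\widehat d_{j+1}=(d_j-\widehat d_j)\,b_j^2/(d_j\widehat d_j)$, and \eqref{prodbd} follows.
\end{pf}

As in \cite{N10,N12}, the effect of the perturbation decays through a product of squared ratios. Here the only condition is positivity of the pivots, and no preliminary estimate of $|\widehat\lambda_i-\lambda_i|$ is needed.

\paragraph{Simple example}
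Aggressive early deflation \cite{BBM} relies on some eigenvalues of a trailing submatrix being insensitive to the entry that couples it to the rest of the matrix. Following \cite[Sec.~4.3]{N10}, let $A+E$ be tridiagonal with diagonal $1000,999,\dots,1$ and unit off-diagonal entries. Let $A$ be obtained by setting the entries $(900,901)$ and $(901,900)$ to zero, and let $\lambda_i\le10$.

Use $1\times1$ blocks, with $g_j=\max(991-j,0)$, $s=901$ and $r=989$. Induction gives $d_j\ge\widehat d_j\ge g_j-1/g_j$ for $j\le r$, and $d_s-\widehat d_s=1/\widehat d_{900}\le1/90$. Hence
\[
|\widehat\lambda_i-\lambda_i|\le\frac1{90}\prod_{k=2}^{90}\Bigl(k-\frac1k\Bigr)^{-2}=\frac4{90\,(91\cdot89!)^2}<2\times10^{-278}.
\]
The value given in \cite{N10} is $1.7\times10^{-271}$.

\subsection{Perturbation of an end block}
When only $A_{11}$ is perturbed, the optimal weights can be written down, whatever the size of the perturbation. Let $e_j$ be the $j$th coordinate vector of $\mathbb R^m$.

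\begin{prop}\label{end}
Suppose that $m\ge2$, $N=\epsilon e_1e_1^T$ with $\epsilon\ge0$, and $g_m=0$. Suppose also that $b_j>0$ and $d_j>0$ for $j<m$. Then
\[
\delta(M,N)=\lambda_{\max}(N-C),\qquad C=M+\frac{b_{m-1}^2}{d_{m-1}}e_me_m^T .
\]
\end{prop}
\begin{pf}
The pivots of $C$ are $d_1,\dots,d_{m-1},0$, so $C$ is positive semidefinite. It has the positive null vector $z$ defined by $z_m=1$ and $z_j=b_jz_{j+1}/d_j$. Put $\mu=\lambda_{\max}(N-C)\ge0$. Theorem~\ref{norms} with $A=-C$ and $E=N$ gives $\mu\le\delta(M,N)$.

By the Perron--Frobenius theorem, $(N-C)v=\mu v$ for some $v>0$ with $v_m=1$. For $1\le j<m$, summing $v_k(Cz)_k-z_k(Cv)_k$ over $k>j$ gives
\[
b_j(z_{j+1}v_j-z_jv_{j+1})=\mu\sum_{k>j}z_kv_k\ge0 .
\]
So $t_j=z_j/v_j$ satisfies $0<t_1\le\dots\le t_m=1$. With $D=\diag(t)$ we have $M-DMD=C-DCD$, because $t_m=1$. Therefore
\[
(N-M+DMD)v=\mu v+DCz=\mu v .
\]
This matrix has nonnegative off-diagonal entries and $v>0$, so $\mu$ is its largest eigenvalue. Now \eqref{normbd} gives $\delta(M,N)\le\mu$.
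\end{pf}

\appendix
\section{Extremal matrices}
Here we prove Lemma~\ref{ext}. Let $z$ minimize $z^TMz$ over $0\le z\le v$, and let $J=\{j:v_j>0\}$. For $j\in J$, optimality gives $(Mz)_j\le0$ if $z_j=v_j$, and $(Mz)_j=0$ if $0<z_j<v_j$. If $z_j=0$, optimality gives $(Mz)_j\ge0$ and the sign pattern of $M$ gives $(Mz)_j\le0$, so again $(Mz)_j=0$.

Let $\Omega$ be diagonal, with $\Omega_{jj}=-(Mz)_j/z_j$ if $z_j>0$ and $\Omega_{jj}=0$ otherwise. Then $\Omega_{jj}\ge0$, and $\Omega_{jj}>0$ only if $z_j=v_j$. The matrix $C=M+\Omega$ satisfies $(Cz)_j=0$ for $j\in J$. Hence $v^T\Omega v=z^T\Omega z=-z^TMz$, and
\begin{equation}\label{val}
v^TCv=v^TMv-z^TMz=\psi(v).
\end{equation}

We claim that the principal submatrix $C_{JJ}$ is positive semidefinite. Split $J$ into $J_1=\{j:z_j>0\}$ and $J_0=J\setminus J_1$. For $j\in J_0$, the equation $(Mz)_j=0$ forces $a_{jk}=0$ for all $k\in J_1$. So the two parts are uncoupled, and we treat them separately.
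\begin{itemize}
\item If $u$ is real and supported in $J_1$, the equations $(Cz)_j=0$ give
\[
u^TCu=\frac12\sum_{j\ne k\in J_1}a_{jk}z_jz_k\Bigl(\frac{u_j}{z_j}-\frac{u_k}{z_k}\Bigr)^2\ge0 .
\]
\item If $u$ is real and supported in $J_0$, then $0\le z+\varepsilon|u|\le v$ for small $\varepsilon>0$. The minimality of $z$ gives $|u|^TM|u|\ge0$. Hence $u^TCu=u^TMu\ge|u|^TM|u|\ge0$.
\end{itemize}
This proves the claim.

For $\sigma\in[0,1]$, let $B(\sigma)$ be $-C$ with its off-diagonal entries outside $J\times J$ multiplied by $\sigma$. Every $B(\sigma)$ satisfies the entrywise conditions of the lemma, and $v^TB(\sigma)v=-\psi(v)$ by \eqref{val}. Also $B(0)\preceq0$ by the claim.

If $z\ne0$, then $B(0)z=0$, and we take $B=B(0)$. If $z=0$, then $B(1)=-M$, whose largest eigenvalue is nonnegative because $M$ is not positive definite. By continuity, $\lambda_{\max}(B(\sigma))=0$ for some $\sigma\in[0,1]$, and we take $B=B(\sigma)$.\hfill$\square$

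\end{document}
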